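# An Optimal Fixed-Parameter Approximation Algorithm for the h-Hop Independently Submodular Maximization Problem With Any Fixed h

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $h$-hop independently submodular maximization problem asks for a connected set of $K$ nodes in an $n$-node graph that maximizes a monotone submodular function, where sets at least $h$ hops apart contribute additively. It includes connected UAV deployment and budgeted connected domination. Published polynomial-time algorithms achieve the ratio $\frac{1-1/e}{2h+2}$. We show that the denominator can be removed in fixed-parameter time. For every fixed $h$ and $\epsilon>0$, we give a deterministic $(1-1/e-\epsilon)$-approximation algorithm for arbitrary graphs. It never exceeds the budget, makes polynomially many value queries for every $K$, and runs in time $K^{O(K)}n^{O(1)}$. The constant $1-1/e$ is optimal in the value oracle model for every $h\ge2$. Superpolynomial time is necessary unless P = NP: some constant ratio strictly below $1-1/e$ is NP-hard to achieve, both for $h=2$ and for budgeted connected domination. We also derive a polynomial-time $\Omega(1/\log(h+1))$-approximation when $h$ is part of the input.**

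***Index Terms*—Submodular function maximization, connectivity constraint, UAV networks, budgeted connected dominating set, parameterized approximation, query complexity.**

## I. INTRODUCTION

This paper determines how well the $h$-hop independently submodular maximization problem of Xu *et al.* [1] can be approximated from polynomially many value queries, for each fixed $h\ge 2$. Two applications show where the problem comes from.

The first is emergency communication. A fleet of $K$ UAVs must serve as many ground users as possible, and must form a connected network to relay their traffic. Two UAVs compete for the same users only if they are a few hops apart. The second is the *budgeted connected dominating set (BCDS) problem* [3], in which $K$ connected nodes of a graph must dominate as many nodes as possible. Two nodes at distance three or more dominate no common node.

In both cases the objective is submodular, and it is additive over sets that are at least $h$ hops apart. Khuller *et al.* [3] obtained the ratio $\frac{1-1/e}{12}$ for BCDS. Xu *et al.* [1] formulated the general problem and obtained $\frac{1-1/e}{2h+3}$, which Wang *et al.* [2] raised to $\frac{1-1/e}{2h+2}$.

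Each of these ratios divides $1-1/e$, the optimal ratio without connectivity, by a price for connectivity. We ask whether any such price must be paid. For fixed $h\ge2$, the answer is no if we count value queries or allow fixed-parameter time. It is yes if we require polynomial time and P ≠ NP.

### A. Main Contributions

(i) For every fixed $h$ and $\epsilon>0$, we give a deterministic $(1-1/e-\epsilon)$-approximation algorithm that makes $n^{c}$ value queries and takes $K^{O(K)}n^{c}$ time, where $c=h\cdot2^{\mathrm{poly}(1/\epsilon)}$ (Theorem 1). The graph is arbitrary, and the solution has at most $K$ nodes. For $h\ge2$, no constant above $1-1/e$ is possible with these resources. Under the Exponential Time Hypothesis (ETH), the theorem also shows that $1-1/e$ is the fixed-parameter approximation threshold of BCDS.

(ii) We prove that, for an absolute constant $\gamma>0$, the ratio $1-1/e-\gamma$ is NP-hard to achieve for BCDS and for 2-hop independent coverage functions (Theorem 2). The earlier hardness bound for BCDS was $1-1/e+\epsilon$ [4].

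(iii) Using an orienteering algorithm of Belgi and Nutov [8], we obtain the ratio $\Omega(1/\log(h+1))$ in polynomial time for all $h$ (Theorem 3).

The exponent $c$ is very large. Theorem 1 identifies the optimal ratio, but its algorithm is not meant for practical use.

Section II fixes the notation. Section III describes the algorithm, and Section IV analyzes it. Section V gives applications. Section VI treats lower bounds and polynomial time. Section VII discusses related work, and Section VIII concludes.

## II. PRELIMINARIES

### A. Network Model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. We write $d(A,A')$ for the least number of hops between the sets $A$ and $A'$, which is infinite if one of them is empty. Let $B(A,r)=\{v:d(v,A)\le r\}$.

The function $f:2^V\to\mathbb R^{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. It is given by a value oracle, and arithmetic on its values takes unit time. We write $f(A\mid D)=f(A\cup D)-f(D)$.

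### B. Problem Definition

The function $f$ is *$h$-hop independent* if $f(A\cup A')=f(A)+f(A')$ whenever $d(A,A')\ge h$. By induction, $f$ is then additive over any family of sets with pairwise distances at least $h$.

Given $K\le n$, a set $S$ is *feasible* if $G[S]$ is connected and $|S|\le K$. The problem is to maximize $f$ over feasible sets, and $OPT$ denotes the maximum. Any feasible set extends to one with exactly $K$ nodes without losing value.

### C. Two Facts About Trees

For a tree $T$, the symbol $|T|$ denotes its number of **edges**.

*Lemma 1 (folklore):* Let $s$ be a positive integer. The edges of a tree with at least $s$ edges can be partitioned into subtrees with between $s$ and $3s$ edges each.

*Proof:* Root the tree. While more than $3s$ edges remain, take a deepest vertex with at least $s$ edges below it. Each of its branches has at most $s$ edges, so some of these branches together have between $s$ and $2s$ edges. Cutting them off leaves a tree with more than $s$ edges. □

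We call this *splitting at scale $s$*.

*Lemma 2 (Bankevich and Karpov [7, Theorem 1]):* A connected graph with at least two vertices, of which $z$ have degree other than 2, has a spanning tree with at least $(z-2)/4+2$ leaves.

A *mapped tree* $(T,\varphi)$ is an abstract tree $T$ with a map $\varphi:V(T)\to V$ that sends adjacent vertices to equal or adjacent nodes. Its image $\varphi(T)$ is connected and has at most $|T|+1$ nodes.

### D. Parameters

Fix an integer $q\ge20$, and put $\epsilon=1/q$ and $I=q^3$. For $1\le i\le I$ and $1\le j\le q$, define

$$r_1=qh,\qquad s_i=qr_i,\qquad \ell_i=qs_i,\qquad r_{i+1}=8\ell_i,$$

$$R=4s_I,\qquad g=10qR,\qquad L_0=q^4g,\qquad L_1=2L_0,$$

$$L_{j+1}=16q^2L_j,\qquad M=4qL_{q+1}.$$

The numbers $s_1,\dots,s_I$ are the *small scales*, and $qL_1,\dots,qL_q$ are the *large scales*. Each of these scales $s$ satisfies $4s\le\epsilon M$. Moreover, $M=h\cdot2^{O(q^3\log q)}$ and

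$$M/g=8q^5(16q^2)^q<4^{q^2}\le(1+\epsilon)^{2q^3}.\tag{1}$$

If $K\le M$, enumeration solves the problem exactly. In Sections III and IV we therefore assume $K>M$.

## III. APPROXIMATION ALGORITHM

### A. Basic Idea

The algorithms of [1], [3] assign greedy profits to single nodes, and attaching each such node costs up to $h-1$ hops. We assign greedy profits to large connected sets, called *tokens*, whose attachment cost is negligible compared with their size.

Where the optimal solution is crowded, it can be replaced by tokens, at a loss of $1-1/e$. Elsewhere its nodes may be needed as relays, so they must be kept and valued almost exactly. We show that this remaining part falls into separated blocks of bounded size, and we search for such blocks by dynamic programming.

The difficulty is that the dynamic program may select blocks that overlap, and so count the same value many times. We introduce a price $\lambda$ at which spare budget can always be converted into value. Near tokens of density above $\lambda$, a coloring prevents overlaps. Away from these tokens we allow overlaps. Each overlap gives a shortcut, and the budget saved by the shortcut buys back the lost value.

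### B. Profit Assignment

For a small or large scale $s$, an *$s$-token* $P$ is a nonempty connected node set together with an integer *size* $\sigma(P)\in[s,3s]$, such that $P$ has at most $\sigma(P)+1$ nodes. Tokens of different scales are regarded as distinct. The image of a mapped tree with $\sigma\in[s,3s]$ edges is an $s$-token of size $\sigma$.

**Algorithm 1** Profit Assignment at Scale $s$

1. Set $D\leftarrow\emptyset$.
2. Choose an unlisted $s$-token $P$ that maximizes $f(P\mid D)/\sigma(P)$.
3. Append $P$ to the list, set $p(P)\leftarrow f(P\mid D)$, and set $D\leftarrow D\cup P$.
4. Repeat Steps 2 and 3 until all $s$-tokens are listed.

We call $p(P)$ the *profit* of $P$, and $p(P)/\sigma(P)$ its *density*. By submodularity, densities do not increase along a list. For a family of tokens, $p$ and $\sigma$ denote sums.

An $s$-token $P$ is *close* to a node $v$ if $d(v,P)\le4\epsilon s$. Attaching $P$ by a shortest path to a connected set that contains $v$ then adds at most $(1+4\epsilon)\sigma(P)$ nodes.

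Let $\lambda_s(v)$ be the density of the $(qK)$th $s$-token close to $v$, in list order, or 0 if there are fewer such tokens. Let $\lambda(v)$ be the maximum of $\lambda_s(v)$ over all small and large scales.

### C. Guesses, Shapes and Plans

*Colorings.* Number all tokens from 1 to $\nu$, where $\nu=n^{O(M)}$. Choose one of the first $K^6\lceil\log_2\nu\rceil$ primes, and a map from the residues modulo this prime to $\{-K,\dots,K\}$ that is nonzero on at most $2K$ residues. Color each token by the image of its residue. Let $\mathcal C$ be the family of all colorings obtained in this way.

*Guesses.* A *guess* consists of a node $v_0$, an index $i\le I$, a large scale $t$, and a coloring in $\mathcal C$. Put $\lambda=\lambda(v_0)$. A token is *heavy* if its density exceeds $\lambda$. Let $D_k$ be the union of the heavy $s_k$-tokens. Set $A_{I+1}=\emptyset$, and for $k=I,\dots,1$ define

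$$\Gamma_k=B(A_{k+1},3\ell_k)\cup B(D_k,h),\qquad A_k=B(\Gamma_k,r_k).\tag{2}$$

A *witness* for a node $v$ is a heavy $s_k$-token within distance $3r_k$ of $v$, for some $k\le I$. Since $4\epsilon s_k=4r_k$, a witness for $v$ is close to every node of $B(v,h)$.

Every node $v\in\Gamma_i$ has a witness. Indeed, unrolling (2) gives some $k\ge i$ with

$$d(v,D_k)\le h+r_k+\sum_{j<k}(3\ell_j+r_j)\le3r_k.$$

*Shapes.* A *shape* consists of the following data, none of which refers to $G$.

- A rooted tree $T$ with at least one edge, whose edges are partitioned into *pieces*. Each piece is a subtree with between $\ell_i$ and $3\ell_i$ edges.
- A partition of the pieces into *blocks* $U_1,U_2,\dots$, each with at most $5qM$ edges. Every block except possibly $U_1$ is a subtree.
- A set $Z_b\subseteq V(U_b)$ for each block.
- A family of pieces declared *cold*, and a set $Z_Y\subseteq V(Y)$ for each cold piece $Y$.
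- Vertices $a_1,\dots,a_m$ of $T$, not necessarily distinct, and integers $\sigma_1,\dots,\sigma_m\in[t,3t]$.

We require the *spare budget*

$$\Delta=K-1-|T|-(1+4\epsilon)\sum_k\sigma_k$$

to be nonnegative.

*Plans.* A *plan* for a guess and a shape is a mapped tree $(T,\varphi)$ that sends the root to $v_0$, together with tokens $P_1,\dots,P_m$, subject to three conditions.

**(C1)** Each $P_k$ is a heavy $t$-token of size $\sigma_k$ and color $-k$, and is close to $\varphi(a_k)$.

**(C2)** Each $v\in\varphi(Z_b)$ lies in $\Gamma_i$ and has a witness of color $b$. Every heavy token close to $v$ has color $0$ or $b$.

**(C3)** Each cold piece $Y$ satisfies $d(\varphi(Y),\Gamma_i)\ge h$. No heavy token of negative color is close to a node of $\varphi(Z_Y)$.

The *score* of the plan is

$$\sum_bf(\varphi(Z_b))+\sum_{Y\text{ cold}}f(\varphi(Z_Y))+\sum_kp(P_k)+\lambda\Delta.\tag{3}$$

### D. Approximation Algorithm

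**Algorithm 2** Approximation Algorithm for Fixed $h$

1. Run Algorithm 1 at every small and large scale.
2. Query and store $f$ on all sets of at most $10qM$ nodes.
3. For every guess and shape, compute a plan of maximum score, if a plan exists.
4. Convert the plan with the highest score into a feasible set $S$ by Lemma 7.
5. Extend $S$ by Lemma 8, and return the result.

## IV. ANALYSIS OF THE APPROXIMATION ALGORITHM

Let $O$ be an optimal solution with $K$ nodes, and let $T^*$ be a spanning tree of $G[O]$. Order $O$ arbitrarily, and let $w(v)$ be the marginal value of $v$ over its predecessors. Then $w(O)=OPT$, and $w(A)\le f(A)$ for all $A\subseteq O$.

*Proof roadmap:* Lemma 4 replaces the crowded parts of $O$ by tokens. Lemma 5 organizes the rest into separated blocks. Lemma 6 turns this structure into a plan with a high score. These three lemmas are existence statements, and the algorithm does not carry out their constructions. Lemmas 7 and 8 show that every plan yields a feasible set whose value is nearly its score.

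We begin with three properties of the profits.

*Lemma 3:* Fix a scale $s$.

(a) Every family $\mathcal F$ of $s$-tokens satisfies $f(\bigcup\mathcal F)\ge p(\mathcal F)$.

(b) Let $\lambda\ge0$, and let $D$ be the union of the $s$-tokens of density above $\lambda$. If $X$ is contained in an $s$-token $P$ and $d(X,D)\ge h$, then $f(X)\le\lambda\sigma(P)$.

(c) Suppose that a nonempty set $X$ is covered by $s$-tokens of total size $W$. Let $P_1,P_2,\dots$ be the $s$-tokens at distance less than $h$ from $X$, in list order. Every prefix $\mathcal F$ of this sequence satisfies $p(\mathcal F)\ge(1-e^{-\sigma(\mathcal F)/W})f(X)$.

*Proof:* (a) Add the tokens of $\mathcal F$ in list order. By submodularity, each contributes at least its profit.

(b) The tokens of density above $\lambda$ form a prefix of the list, so the greedy rule gives $f(P\mid D)\le\lambda\sigma(P)$. By independence, $f(X)=f(X\mid D)\le f(P\mid D)$.

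(c) Let $D$ be the union of all tokens listed before $P_k$. Let $F$ be the union of those among them at distance at least $h$ from $X$, and put $a=\sum_{j<k}p(P_j)$. The profits of the tokens before $P_k$ sum to $f(D)$, so (a) gives $f(D)\le a+f(F)$. Also, $f(X\cup D)\ge f(X\cup F)=f(X)+f(F)$. Hence

$$f(X\mid D)\ge f(X)-a.\tag{4}$$

So far the greedy rule has not been used. By that rule, each token $Q$ in the cover satisfies $f(Q\mid D)\le\sigma(Q)p(P_k)/\sigma(P_k)$. Summing over the cover and using (4), we get

$$p(P_k)\ge\frac{\sigma(P_k)}{W}\,(f(X)-a).$$

Thus adding $P_k$ multiplies the deficit $\max\{f(X)-a,0\}$ by at most $e^{-\sigma(P_k)/W}$. □

### A. Replacing the Crowded Parts of the Optimal Solution

*Lemma 4:* There exist a tree $T_1$ in $G$ with at least $g$ edges, a set $X_1\subseteq O\cap V(T_1)$, a large scale $t$, and a family $\mathcal F_1$ of $t$-tokens, each close to a node of $T_1$, such that:

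(i) $|T_1|+(1+4\epsilon)\sigma(\mathcal F_1)\le K-1$;

(ii) $w(X_1)+p(\mathcal F_1)\ge(1-1/e-8\epsilon)OPT$;

(iii) for each $x\in X_1$, no token of $\mathcal F_1$ is close to $x$, and $B(x,L_0)$ contains fewer than $M$ nodes of $T_1$.

*Proof:* Call $v\in O$ *crowded* if $|B(v,L_0)\cap O|\ge M$. If no node is crowded, take $T_1=T^*$, $X_1=O$ and $\mathcal F_1=\emptyset$.

Otherwise, let $C$ be a maximal set of crowded nodes with pairwise distances above $2L_0$. Its members are the *centers*. Every crowded node lies in $B(C,2L_0)$, and $|B(C,L_0)\cap O|\ge M|C|$.

Choose $j\in\{1,\dots,q\}$ such that the nodes $v\in O$ with $L_j<d(v,C)\le L_{j+1}$ have weight at most $\epsilon\,OPT$. Put

$$L=L_j,\qquad t=qL,\qquad L'=8qt=L_{j+1}/2,\qquad X_0=O\cap B(C,L).$$

Split $T^*$ at scale $t$, and call a resulting subtree *inner* if it meets $X_0$. Inner subtrees lie in $B(C,4t)$. Let $W$ be their total number of edges. They cover $X_0$, and each has at most twice as many nodes as edges. Therefore

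$$\epsilon W\ge\epsilon M|C|/2\ge4L'|C|.\tag{5}$$

*Arms.* Delete the edges of the inner subtrees from $T^*$. Call a remaining component an *arm* if it has a node at distance more than $L'$ from $C$. Every component contains a node of an inner subtree. So every arm meets $B(C,4t)$ and has at least $L'-4t\ge4qt$ edges. Every node of $O$ outside the arms lies in $B(C,L')$.

Form an auxiliary graph on the centers and arms. Join two centers if their distance is at most $2L'+1$. Join an arm and a center if their distance is at most $4t$.

This graph is connected. To see this, map each node of $O$ to its arm if it has one, and to a nearest center otherwise. The map is onto, since a center is incident only to inner edges and so lies in no arm. An edge inside an arm has both ends mapped to that arm. For any other edge of $T^*$, both ends lie in $B(C,L')$, so their nearest centers are equal or adjacent. If an end of such an edge lies in an arm, then the edge is inner, and the arm is adjacent to the nearest center of that end. Hence the images of the two ends are always connected.

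*The new tree.* Take a spanning tree of the auxiliary graph, rooted at a center. Let $a$ be the number of arms that are leaves. Every other arm has a center as a child, so there are at most $a+|C|$ arms. Remove the $\lfloor\epsilon a\rfloor$ leaf arms of least weight. This loses weight at most $\epsilon\,OPT$, and saves at least $(\epsilon a-1)4qt=4ta-4qt$ edges.

Take the union of the centers, the remaining arms, and a shortest path in $G$ for each remaining edge of the auxiliary spanning tree. Add a tree with $g$ edges that contains one center and lies within distance $L_0$ of it. The union is connected, and we let $T_1$ be a spanning tree of it. Then

$$
\begin{aligned}
|T_1|&\le K-1-W-(4ta-4qt)+4t(a+|C|)+(2L'+1)|C|+g\\
&\le K-1-W+4L'|C|\\
&\le K-1-(1-\epsilon)W,
\end{aligned}
$$

where the last step uses (5). Let $X_1$ consist of the nodes of the remaining arms at distance more than $2L'$ from $C$. By the choice of $j$, we have $w(X_0)+w(X_1)\ge(1-2\epsilon)OPT$.

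*The tokens.* Consider the $t$-tokens at distance less than $h$ from $X_0$, in list order. They include the inner subtrees, so their total size is at least $W$. Each is within distance $L+h\le4\epsilon t$ of a center, and is therefore close to it.

Let $\mathcal F_1$ be the longest prefix of total size at most $(1-5\epsilon)W$. Since $(1+4\epsilon)(1-5\epsilon)\le1-\epsilon$, (i) holds. By (5), $3t\le\epsilon W$, so $\sigma(\mathcal F_1)\ge(1-6\epsilon)W$. Lemma 3(c) now gives $p(\mathcal F_1)\ge(1-1/e-6\epsilon)w(X_0)$, and (ii) follows.

For (iii), a node close to a token of $\mathcal F_1$ is within distance $3t+8\epsilon t\le4t$ of $C$, so it is not in $X_1$. All nodes of $T_1$ outside $O$ lie in $B(C,L')$, which is disjoint from $B(x,L_0)$ for $x\in X_1$. Finally, $x$ is not crowded, because $d(x,C)>2L_0$. □

### B. A Tree Decomposition Into Separated Blocks

Two parts of $T_1$ may be far apart in the tree but near each other in $G$. Their values interact, so we join them into one block. Lemma 2 lets us pay for the joining paths without exceeding the budget.

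*Lemma 5:* There exist a mapped tree $(T,\varphi)$, a partition of its edges into blocks $U_1,U_2,\dots$, sets $N_b\subseteq V(U_b)$, and a family $\mathcal F_2\subseteq\mathcal F_1$ of tokens, each close to a node of $\varphi(T)$, such that:

(i) $|T|+(1+4\epsilon)\sigma(\mathcal F_2)\le K-1$;

(ii) each block has at most $5qM$ edges and is an edge-disjoint union of subtrees with at least $g$ edges each, and every block except possibly $U_1$ is a subtree;

(iii) the sets $\varphi(N_b)$ lie in $X_1$ and have pairwise distances above $R$;

(iv) $w(\bigcup_b\varphi(N_b))+p(\mathcal F_2)\ge(1-1/e-10\epsilon)OPT$.

*Proof:* Split $T_1$ at scale $g$ into *segments*. Assign each node of $X_1$ to one segment containing it. Assign each token of $\mathcal F_1$ to one segment containing a node to which it is close. The *weight* of a segment is the weight of its assigned nodes.

Let $H$ be the graph on the segments in which two are adjacent if their distance in $G$ is at most $R$. Since $T_1$ is connected, $H$ has a spanning tree $H_0$ in which adjacent segments share a node. A segment is *special* if it is incident to an edge of $H$ outside $H_0$.

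Let $\mu$ be the maximum number of leaves in a spanning tree of $H$, with $\mu=0$ if there is only one segment. A special segment is a leaf of $H_0$ or has degree at least 3 in $H$. By Lemma 2, at most $\mu+4\mu=5\mu$ segments are special.

*Trimming.* Take a spanning tree of $H$ with $\mu$ leaves. Delete the $\lfloor\epsilon\mu\rfloor$ leaves with the least sum of weight and assigned profit. The remaining segments induce a connected subgraph $H'$ of $H$. They retain at least a $1-\epsilon$ fraction of $w(X_1)+p(\mathcal F_1)$. Let $\mathcal F_2$ be the family of tokens assigned to them.

*Clustering.* Initially all segments of $H'$ are unprocessed. While some unprocessed segment has positive weight, choose one of maximum weight. Let $J_k$ be the ball of radius $k$ around it in the subgraph induced by the unprocessed segments.

For $k\le2q^3$, all segments of $J_k$ lie within distance $4g(k+1)\le L_0$ of one node of $X_1$. By Lemma 4(iii), they have fewer than $M$ edges in total, so there are fewer than $M/g$ of them. None is heavier than the chosen segment. By (1), some $k<2q^3$ therefore satisfies

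$$w(J_{k+1})\le(1+\epsilon)w(J_k).$$

Declare $J_k$ an *active cluster*, and mark all of $J_{k+1}$ as processed.

At the end, make each segment outside the active clusters a singleton cluster. Every cluster is connected in $H'$ and has fewer than $M$ edges. Distinct active clusters are not adjacent in $H$, and together they carry at least a $1-\epsilon$ fraction of the weight of $H'$.

We will form blocks from whole clusters, and let $N_b$ represent the nodes assigned to the active clusters of block $b$. This gives (iii) and (iv). It remains to construct $T$.

**Case (i): $\mu<q$.** No segment was deleted. Take $T=T_1$ with the identity map. Merge the fewer than $5q$ clusters that contain special segments into the block $U_1$, if there are any. Every other cluster is connected in $H_0$, so it is a subtree and forms its own block.

**Case (ii): $\mu\ge q$.** Choose a rooted spanning tree of $H'$ that contains a spanning tree of every cluster. Start with disjoint copies of the segments. For each edge of this spanning tree, join the two copies by a path mapped to a shortest path between the two segments. A path of length zero means that two vertices are identified. The result is a mapped tree $(T,\varphi)$.

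Edges of $H_0$ require paths of length zero. The other edges used form a forest on the special segments, so their paths have total length at most $5\mu R$. Trimming saved at least $\lfloor\epsilon\mu\rfloor g\ge\epsilon\mu g/2=5\mu R$ edges. Hence $|T|\le|T_1|$.

Give each joining path to the child segment. Each cluster then becomes a subtree with at most $M+(M/g)R\le2M$ edges, and we take it as a block. In both cases, (i) and (ii) hold. □

### C. The Existence of a Plan With a High Score

*Lemma 6:* For some guess and shape, there is a plan with score at least $(1-1/e-10\epsilon)OPT-6\epsilon\lambda K$.

*Proof:* Take the structure of Lemma 5 and the scale $t$ of Lemma 4. Root $T$ at a vertex whose image $v_0$ maximizes $\lambda(\cdot)$ over $\varphi(T)$. Then each node of $\varphi(T)$ is close to fewer than $qK$ heavy tokens of each scale.

*The index $i$.* The sets in (2) satisfy $A_{k+1}\subseteq A_k$. Choose $i$ such that at most $K/I$ vertices of $T$ are mapped into $A_i\setminus A_{i+1}$. Split every block into pieces at scale $\ell_i$, which is possible by Lemma 5(ii) and $g\ge\ell_i$. Declare a piece $Y$ cold if $d(\varphi(Y),\Gamma_i)\ge h$. Call it *mixed* if it is not cold and $\varphi(Y)\not\subseteq\Gamma_i$.

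The image of a mixed piece has a node outside $B(A_{i+1},3\ell_i)$, so it avoids $A_{i+1}$. It also has a node within distance $h$ of $\Gamma_i$. The piece therefore contains a subtree with $r_i-h\ge r_i/2$ edges that is mapped into $A_i\setminus A_{i+1}$.

These subtrees are edge-disjoint and lie in a forest with at most $K/I$ vertices. So there are at most $2K/(Ir_i)$ mixed pieces, and their total number of edges is at most

$$3\ell_i\cdot\frac{2K}{Ir_i}=6\epsilon K.$$

Split the mixed pieces at scale $s_i$. Nodes outside $\Gamma_i$ are at distance more than $h$ from $D_i$. By Lemma 3(b) and subadditivity, the nodes outside $\Gamma_i$ in the images of mixed pieces have joint value at most $6\epsilon\lambda K$.

*The shape and its score.* Put $Z_b=\{x\in N_b:\varphi(x)\in\Gamma_i\}$. For a cold piece $Y$ in block $b$, put $Z_Y=N_b\cap V(Y)$. Every vertex of $N_b\setminus Z_b$ lies in a cold or mixed piece of block $b$. Hence

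$$\sum_bf(\varphi(Z_b))+\sum_{Y\text{ cold}}f(\varphi(Z_Y))\ge w\Big(\bigcup_b\varphi(N_b)\Big)-6\epsilon\lambda K.$$

Let $P_1,\dots,P_m$ be the heavy tokens of $\mathcal F_2$. Put $\sigma_k=\sigma(P_k)$, and choose $a_k$ such that $P_k$ is close to $\varphi(a_k)$. By Lemma 5(i), $\Delta$ is at least the total size of the other tokens of $\mathcal F_2$, whose densities are at most $\lambda$. Thus $\sum_kp(P_k)+\lambda\Delta\ge p(\mathcal F_2)$. Lemma 5(iv) gives the claimed score.

*The coloring.* For each $b$ and each $v\in\varphi(Z_b)$, give color $b$ to one witness for $v$. Give color $-k$ to $P_k$, and color 0 to all other tokens. At most $2K$ tokens receive a nonzero color.

If the witness for $v\in\varphi(Z_b)$ is an $s_k$-token that is close to $v'\in\varphi(Z_{b'})$, then $d(v,v')\le7r_k+3s_k\le R$, and so $b=b'$. No token of $\mathcal F_2$ is close to a node of $X_1$. The coloring is therefore well defined, and (C1)–(C3) hold.

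These conditions depend only on the colors of the heavy tokens close to nodes of $\varphi(T)$. There are at most $K\cdot qK\cdot(I+q)\le K^3$ such tokens. The product of the pairwise differences of their numbers has fewer than $K^6\lceil\log_2\nu\rceil$ prime divisors. So one of the primes used in $\mathcal C$ gives them distinct residues, and some coloring in $\mathcal C$ agrees with ours on all of them. □

### D. From a Plan to a Feasible Solution

*Lemma 7:* From any plan we can compute, in polynomial time, a feasible set $S\ni v_0$ such that $f(S)+\lambda(K-|S|)$ is at least the score minus $12\epsilon\lambda K$.

*Proof:* Write $s=s_i$. A *portal* of a piece $Y$ is a vertex of $Y$ that is the root, is one of the $a_k$, or belongs to another piece. Let $\pi(Y)$ be the number of portals of $Y$.

Suppose that there are $u$ pieces. The incidence graph between pieces and shared vertices is a tree in which every shared vertex has degree at least 2. It thus has at most $2u-2$ edges. Since $u$ and $m$ are at most $K/\ell_i$,

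$$\sum_Y\pi(Y)\le2u+m\le3K/\ell_i.\tag{6}$$

Process the pieces in order of the depth of their top vertices. We maintain a connected set $S$, initially $\{v_0\}$, that contains the images of the portals of all processed pieces. In particular, it contains the image of the top vertex of the next piece. We also maintain a set $X\subseteq S$, initially empty.

If $Y$ is not cold, add $\varphi(Y)$ to $S$. This adds at most $|Y|$ nodes.

If $Y$ is cold, split it at scale $s$ into *parts*. A part is *bad* if its image is at distance less than $h$ from $X$. Delete the edges of the bad parts from $Y$, and retain the components that contain a portal. Some retained components may be single vertices. Let $Y'$ be the union of the parts whose edges are retained, and let $\delta_Y$ be the number of edges of $Y$ outside $Y'$.

If no part is bad, then $\delta_Y=0$ and we add $\varphi(Y)$ to $S$. Otherwise, each retained component contains a vertex of a bad part, so its image is within distance $3s+h\le4s$ of $X$. Attaching the images of the retained components by shortest paths adds at most $|Y|-\delta_Y+4s\pi(Y)$ nodes. We do this or add all of $\varphi(Y)$, whichever adds fewer nodes. In every case, the number of new nodes is at most

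$$\min\{|Y|,\ |Y|-\delta_Y+4s\pi(Y)\}.\tag{7}$$

Now add $\varphi(Z_Y\cap V(Y'))$ to $X$. This set is at distance at least $h$ from the previous $X$, so $f(X)$ increases by its full value. By (C3), the image of each discarded part is at distance at least $h$ from $D_i\subseteq\Gamma_i$. By Lemma 3(b), these images have total value at most $\lambda\delta_Y$. So $f(X)$ increases by at least $f(\varphi(Z_Y))-\lambda\delta_Y$.

After all pieces are processed, attach each $P_k$ to $\varphi(a_k)$. Let $\delta=\sum_{Y\text{ cold}}\delta_Y$. By (7), $|S|\le K-\Delta$, so $S$ is feasible. By (6) and (7),

$$K-|S|\ge\Delta+\delta-12\epsilon K.\tag{8}$$

No vertex of $Z_b$ lies in a cold piece, so $S$ contains every $\varphi(Z_b)$. The sets $\varphi(Z_1),\varphi(Z_2),\dots$, $X$ and $\bigcup_kP_k$ have pairwise distances at least $h$, for the following reasons.

- Suppose that $v\in\varphi(Z_b)$, $v'\in\varphi(Z_{b'})$ and $d(v,v')<h$. The witness of color $b$ for $v$ is close to $v'$, so (C2) gives $b=b'$.
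- Each $\varphi(Z_b)$ lies in $\Gamma_i$, and $d(X,\Gamma_i)\ge h$.
- Each $P_k$ is heavy and has a negative color. By (C2) and (C3), its distance from $X$ and from each $\varphi(Z_b)$ exceeds $4\epsilon t\ge h$.

The tokens $P_k$ are distinct because their colors are distinct. Independence and Lemma 3(a) give

$$f(S)\ge\sum_bf(\varphi(Z_b))+\sum_{Y\text{ cold}}f(\varphi(Z_Y))-\lambda\delta+\sum_kp(P_k).$$

Adding $\lambda$ times (8) proves the lemma. □

*Lemma 8:* Let $v_0$ be any node, and let $\lambda=\lambda(v_0)$. Then $\lambda K\le2\,OPT$. Given the token lists and a feasible set $S\ni v_0$, we can compute with $O(qK)$ queries a feasible set $S'$ such that

$$f(S')\ge f(S)+\lambda(K-|S|)-11\epsilon\,OPT.$$

*Proof:* We may assume that $\lambda>0$. For some scale $s$, there are $s$-tokens $Q_1,\dots,Q_{qK}$, in list order, that are close to $v_0$ and have density at least $\lambda$. Put $F_k=\bigcup_{j<k}Q_j$ and

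$$c_k=f(Q_k\mid F_k)-f(Q_k\mid S\cup F_k)\ge0.$$

The sum of the $c_k$ telescopes to $f(F)+f(S)-f(S\cup F)\le f(S)$, where $F=\bigcup_kQ_k$. Divide the tokens into $q$ groups of $K$ each, and choose a group with $\sum c_k\le\epsilon f(S)$.

Attach the tokens of this group to $S$ in order, charging $(1+4\epsilon)\sigma(Q_k)$ for each. Stop before the total charge would exceed $K-|S|$, which happens before the group is exhausted. A single charge is at most $4s\le\epsilon K$, so the attached tokens have total size at least $K-|S|-5\epsilon K$. By submodularity, each adds value at least $\lambda\sigma(Q_k)-c_k$. The resulting feasible set satisfies

$$f(S')\ge(1-\epsilon)f(S)+\lambda(K-|S|)-5\epsilon\lambda K.$$

Taking $S=\{v_0\}$ gives $OPT\ge\lambda K/2$. Substituting this bound and $f(S)\le OPT$ completes the proof. □

### E. Analysis of the Approximation Ratio

***Theorem 1:*** Let $G$ be any connected graph, and let $f$ be a monotone, submodular, $h$-hop independent function with $f(\emptyset)=0$. For every $\epsilon_0\in(0,1)$, a deterministic algorithm finds a connected set of at most $K$ nodes with value at least $(1-1/e-\epsilon_0)OPT$. It makes at most $n^c$ value queries and runs in time $K^{O(K)}n^c$, where $c=h\cdot2^{\mathrm{poly}(1/\epsilon_0)}$ does not depend on $K$.

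*Proof:* Take $q=\lceil57/\epsilon_0\rceil$. Enumerate all feasible sets if $K\le M$, and run Algorithm 2 otherwise.

*Ratio.* Every guess satisfies $\lambda K\le2\,OPT$ by Lemma 8. By Lemma 6, the highest score is at least $(1-1/e-22\epsilon)OPT$. Lemmas 7 and 8 lose at most $24\epsilon\,OPT$ and $11\epsilon\,OPT$, respectively. The output has value at least $(1-1/e-57\epsilon)OPT$.

*Queries.* Steps 1, 2 and 5 make $n^{O(qM)}$ queries. A block has at most $10qM$ vertices, so Step 3 uses only stored values. Step 4 makes no query.

*Time.* There are $K^{O(K)}$ shapes for each guess. There are $(K\log\nu)^{O(K)}$ colorings, which is at most $K^{O(K)}\nu$ because $(\ln\nu)^k\le k!\,\nu$ for all $k$.

Fix a guess and a shape. The best token $P_k$ depends only on $\varphi(a_k)$. Hence each condition, and each term of (3), depends only on the restriction of $\varphi$ to one block. Assign it to that block.

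Enumerate the restriction of $\varphi$ to $U_1$, and fix the image of the root. The other blocks are edge-disjoint subtrees, so we can process them from the bottom up. For each block and each image of its top vertex, try all maps of the block that agree with the fixed images and meet its conditions. Add the optimal values already computed for the blocks whose top vertex is one of its other vertices. Summing over the components of $T-E(U_1)$ and adding the terms of $U_1$ gives the best score for this restriction.

This takes $n^{O(qM)}$ time, and $qM=h\cdot2^{O(q^3\log q)}$. □

## V. APPLICATIONS TO UAV NETWORKS AND CONNECTED DOMINATION

Let the nodes of $G$ be hovering locations, and let its edges be the available links. Each location has a capacity and a set of users within reach. Let $f(S)$ be the largest number of users that can be assigned to locations in $S$ within their capacities. This is the rank function of a transversal polymatroid, so it is monotone and submodular.

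If any two locations that reach a common user are fewer than $h$ hops apart, then $f$ is $h$-hop independent, and Theorem 1 applies. No geometric assumption on the links or service areas is needed. The uncapacitated grid model of Xu *et al.* is a special case, for which they show that $h\le4$ suffices [1, Lemma 6].

The objective of BCDS is 3-hop independent. Inamdar *et al.* [5] proved that, under ETH, no algorithm with running time $F(K)n^{o(K)}$ for a computable $F$ approximates BCDS within a constant above $1-1/e$. Theorem 1 supplies the matching algorithm.

*Corollary 1:* For every fixed $\epsilon>0$, BCDS on arbitrary graphs has a deterministic $(1-1/e-\epsilon)$-approximation in time $K^{O(K)}n^{O(1)}$. Under ETH, no algorithm that is fixed-parameter tractable in $K$ achieves a constant ratio above $1-1/e$.

## VI. LOWER BOUNDS AND POLYNOMIAL TIME

### A. The Ratio Is Optimal

On a complete graph, every set is connected, and $h$-hop independence holds vacuously for $h\ge2$. The problem then becomes monotone submodular maximization under a cardinality constraint.

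For that problem and fixed $K>k$, Nemhauser and Wolsey [6] proved that $O(n^{k+1})$ value queries cannot guarantee a ratio above

$$1-\frac{K-k}{K}\Big(1-\frac1{K-k}\Big)^{K-k}.$$

For fixed $k$, this tends to $1-1/e$ as $K$ grows. So the constant in Theorem 1 cannot be increased for any $h\ge2$, even with $F(K)n^{O(1)}$ queries and unlimited computation.

### B. Polynomial Time Cannot Reach the Ratio Unless P = NP

We use two NP-hard promise problems.

- *Vertex cover* [11]. There is a constant $\eta\in(0,1)$ for which the following is NP-hard. Given a cubic graph with $m$ edges and an integer $\tau$, decide whether it has a vertex cover of size at most $\tau$, or every vertex cover has size at least $\tau+\eta m$.
- *Coverage* ([9, Proposition 3.2], extending Feige [10]). For every $\xi\in(0,1/e)$, the following is NP-hard. Given a set system and an integer $k$, decide whether $k$ sets cover the universe, or any $\beta k$ sets with $\beta\le2$ cover at most a $1-e^{-\beta}+\xi$ fraction of it.

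***Theorem 2:*** There is a constant $\gamma>0$ such that achieving the ratio $1-1/e-\gamma$ is NP-hard, both for explicitly given 2-hop independent coverage functions and for BCDS.

*Proof:* Reduce one SAT formula to both promise problems, with $\xi=\eta/100$. The two instances are then both positive or both negative. By taking disjoint copies of the cubic graph, assume $\eta m\ge2$. Assume also that $k\ge3$ and that every element lies in a set, since otherwise the coverage instance is easy to decide. Put $\ell=\lfloor k/3\rfloor$, so that $k/5\le\ell\le k/3$.

Create a hub, a node for each vertex of the cubic graph, and a *terminal* for each edge. Join the hub to every vertex node, and each terminal to its two vertex nodes, by separate paths with $\ell$ edges.

Give each terminal its own copy of the set system, represented by a clique on the terminal and one *set node* per set. Let $f(S)$ be the sum, over the $m$ copies, of the fraction of the universe covered by $S$. Nodes that cover a common element are adjacent, so $f$ is 2-hop independent. Set

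$$K=1+(m+\tau)\ell+mk.$$

In the positive case, connect all terminals through a vertex cover and cover every universe. This gives value $m$.

In the negative case, let $S$ be feasible and contain $x$ terminals. If $x\le1$, then $f(S)\le1\le m/2$. Otherwise, $S$ contains the terminal of every clique that it meets. A minimal subtree of $G[S]$ spanning these terminals is a union of whole paths. If it contains $y$ vertex nodes, it has at least $(x+y-1)\ell$ edges.

The $y$ vertices cover $x$ edges of the cubic graph, so $y+m-x\ge\tau+\eta m$. The number of set nodes in $S$ is therefore at most

$$mk+(m+\tau-x-y+1)\ell\le k\Big(m+\frac23(m-x)-\frac{\eta m}{10}\Big).$$

A copy with $\beta k$ chosen sets contributes at most $1-2/e+\beta/e+\xi$. For $\beta\le2$ this follows from the tangent to $1-e^{-\beta}$ at $\beta=1$, and for $\beta>2$ the bound exceeds 1. Summing over the $x$ copies and using $3e>8$, we obtain

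$$
\begin{aligned}
f(S)&\le m\Big(1-\frac1e-\frac{\eta}{10e}+\xi\Big)-(m-x)\Big(1-\frac8{3e}\Big)\\
&\le m\Big(1-\frac1e-\frac\eta{40}\Big).
\end{aligned}
$$

For BCDS, let $n_0$ be the number of nodes so far, and let $u$ be the size of the universe. For each element of each copy, add $z=\lceil200n_0/\eta\rceil$ new nodes adjacent to the set nodes that cover it. The neighborhood of a new node is a clique of old nodes. So deleting the new nodes from a feasible set leaves a set $S$ that is feasible or empty, and the original set dominates at most $zuf(S)+2n_0$ nodes.

In the positive case at least $zum$ nodes can be dominated, and $2n_0\le\eta zum/100$. Both claims follow with $\gamma=\eta/100$. □

### C. A Logarithmic Ratio in Polynomial Time

Belgi and Nutov [8, Theorem 3(i)] give a deterministic polynomial-time algorithm with the following guarantee. Its input is a monotone submodular reward, two endpoints, a length bound and an integer $k$. It returns a walk between the endpoints that respects the bound. The reward of this walk is $\Omega(1/\log(k+1))$ times that of any $k$ nodes on any such walk.

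***Theorem 3:*** When $h$ is part of the input, the problem has a deterministic polynomial-time $\Omega(1/\log(h+1))$-approximation.

*Proof:* Assume $K\ge4$, and put $s=\min\{h,K-1\}$. Apply the algorithm of [8] to $f(\cdot\mid D)$ with $k=3s+1$, for closed walks of length at most $6s$ from every node. A connected set with at most $3s+1$ nodes lies on such a walk. We thus obtain a connected set $P$ of at most $6s$ nodes such that $f(P\mid D)\ge\rho f(Q\mid D)$ for every connected $Q$ with at most $3s+1$ nodes. Here $\rho=\Omega(1/\log(h+1))$ and $\rho\le1$.

Starting from $D=\emptyset$, repeatedly add such a set until its marginal value is zero. This takes at most $n$ additions, and ends with $f(V\mid D)=0$. Insert the nodes one at a time, and give each its marginal value as its profit. All other nodes get profit zero. The profit of any node set is then at most its value.

We claim that some tree with at most $8(K-1)$ edges has profit at least $\rho\,OPT/2$. If $s=K-1$, the first added set suffices. Otherwise, split an optimal tree at scale $h$ into $u\le(K-1)/h$ subtrees, and let $O$ be its node set.

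Call an added set *near* if its distance from $O$ is less than $h$. The proof of (4) applies to this sequence of sets. So each near set gains at least $\rho(OPT-a)/u$, where $a$ is the gain of the earlier near sets. The first $u$ near sets therefore gain at least $(1-e^{-\rho})OPT\ge\rho\,OPT/2$. If there are fewer than $u$, then (4) at termination shows that they gain at least $OPT$. Attaching these sets to $O$ adds at most $7hu\le7(K-1)$ nodes, which proves the claim.

If this tree is too large, splitting it at scale $\lfloor(K-1)/3\rfloor$ gives at most 40 feasible subtrees. A constant-factor algorithm for the maximum-profit tree with at most $K$ nodes [12] now returns value $\Omega(\rho)\,OPT$. □

## VII. RELATED WORK

Khuller *et al.* [3] introduced greedy profit assignment for connected domination, and Lamprou *et al.* [4] refined its analysis. Xu *et al.* [1] extended the method to $h$-hop independent functions, and Wang *et al.* [2] improved their ratio. Krause *et al.* [13] had earlier studied a related locality condition for sensor placement, using padded decompositions and an additive tree problem. Huang *et al.* [17] gave constant ratios for sensors in the plane when the ratio of sensing range to communication range is bounded.

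Without locality, Kuo *et al.* [14] obtained the ratio $\Omega(1/\sqrt K)$, and Cervenjak *et al.* [16] gave bounds in terms of the radius of the optimal solution. Ghuge and Nagarajan [15] obtained $\Omega(\log\log K/\log K)$ in quasi-polynomial time. The orienteering algorithm of Belgi and Nutov [8] yields a logarithmic ratio in polynomial time.

The closest parameterized result is due to Inamdar *et al.* [5]. They give an approximation scheme for connected coverage when the incidence graph of sets and elements excludes a fixed biclique. Their method applies random separation to a conflict graph of bounded degree, and then solves a weighted tree problem. Theorem 1 assumes hop independence instead. It allows general monotone submodular functions and unbounded overlaps, so the conflict graph need not have bounded degree.

### A. Technical Novelties

Several ingredients are known. Inequality (4) is the near-versus-far argument of [1], [3], applied to tokens. The choice of a light layer follows the shifting technique [18], and the clusters come from ball growing [19]. The colorings combine color coding [20] and random separation [21] with hashing modulo a prime [22].

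Three steps are, to our knowledge, new. First, Lemma 4 replaces only the crowded parts of the optimal solution, so the greedy loss is incurred once and the replaced parts need no relays of significant cost. Second, Lemma 5 uses spanning trees with many leaves to pay for connecting the interacting parts, which preserves the exact budget. Third, Lemmas 6–8 find a scale at which, apart from a part of negligible value, every overlap is either prevented by a bounded family of tokens or repaired by a shortcut.

## VIII. CONCLUSION

For every fixed $h\ge2$, the approximation threshold of the $h$-hop independently submodular maximization problem with polynomially many value queries is $1-1/e$, the same as without connectivity. It can be approached in time $K^{O(K)}n^{O(1)}$, but not in polynomial time unless P = NP. The exact polynomial-time threshold remains open. It is also open whether $2^{O(K)}n^{O(1)}$ time suffices, and whether the exponent of $n$ can be made independent of $\epsilon$.
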